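# A quadrature-based generalized Newton method with the optimal dimension-free order $1+1/\sqrt q$ for regular subanalytic problems of index $q$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be a locally Lipschitz subanalytic map with a BD-regular zero, for example the gradient in an $\mathrm{LC}^1$ optimization problem. Along almost every ray from the zero, $F$ expands in powers of $t^{1/q}$ for some integer $q$. The generalized Newton method may then have order only $1+1/q$, and for $q\ge2$ so may its midpoint and trapezoidal variants. We move the quadrature from the Newton segment to a curve through the previous iterates. The resulting method needs one value of $F$ and one generalized Jacobian per step. For almost every choice of an auxiliary direction, it converges locally with any prescribed Q-order below $1+1/\sqrt q$. Under a global error bound, a restarted version attains R-order $1+1/\sqrt q$ without knowing $q$. We prove that no deterministic method has a higher worst-case order per evaluation in all dimensions, even for strongly convex minimization.

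**Keywords:** unconstrained optimization, generalized Newton method, quadrature rules, subanalytic maps, optimal order of convergence.

**2010 Mathematics Subject Classification:** 49M15, 65H10, 65K10, 90C30.

## 1. Introduction

We study the problem

$$\min f(x),\quad x\in D\subset R^n, \tag{1}$$

where $D$ is open and $f$ is $\mathrm{LC}^1$, that is, $F=\nabla f$ is locally Lipschitz. Our algorithms also apply to equations $F(x)=0$ in which $F$ is not a gradient.

The generalized Newton method

$$x^{(k+1)}=x^{(k)}-(V^{(k)})^{-1}F(x^{(k)}),\qquad V^{(k)}\in\partial_BF(x^{(k)}), \tag{2}$$

converges superlinearly near a semismooth BD-regular zero [11, 12]. Bolte, Daniilidis and Lewis [1] proved that locally Lipschitz subanalytic maps are semismooth, and that (2) has order $1+\gamma$ at their regular zeros for some $\gamma>0$. The exponent $\gamma$ can be arbitrarily small.

Following the smooth schemes of Cordero and Torregrosa [5], Śmietański [13, 14] replaced $V^{(k)}$ by a quadrature of the generalized Jacobian over the Newton step. In the tests of [14] this saves iterations, but each iteration needs two matrices, and the proved orders are those of (2). This leaves a basic question. Can quadrature give a higher order than (2) from the same number of evaluations, and what is the highest order possible?

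We answer it in terms of the index $q$, the common denominator of the exponents in the expansion of $F$ along generic rays from the zero. An *evaluation* means computing $F$ and one element of $\partial_BF$ at one point.

- Method (2) has order only $1+1/q$ on some problems of index $q$. For $q\ge2$ the same is true of both methods of [14] (Example 1).
- At a BD-regular zero of a Lipschitz subanalytic map, quadrature along a curve through earlier iterates gives every local Q-order below $1+1/\sqrt q$. It uses one evaluation per step and a generic auxiliary direction (Theorem 3.2). Under a global error bound, R-order $1+1/\sqrt q$ is attained without knowing $q$ (Theorem 3.3).
- No deterministic method guarantees a higher order per evaluation in all dimensions, even if the values of $f$ are also supplied (Theorem 4.2).

Thus, asymptotically, doubling the number of correct digits costs $\Theta(\sqrt q)$ evaluations, whereas (2) can need $\Theta(q)$.

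Maximal orders for smooth equations are a classical subject [2, 15, 17]. The Kung–Traub conjecture and a version for systems were proved recently [3, 4]. In particular, Woźniakowski [17] showed that in several variables memory does not in general raise the order of one-point iterations. Our bound agrees with this for $q=1$, where it equals 2. For every $q\ge2$, memory does help.

The closest earlier idea is the power series endgame of Morgan, Sommese and Wampler [8]. It extrapolates a homotopy path to a singular zero of an analytic system by means of a fractional power series; see [7] for a recent superlinear endgame. The samples in [8] must first be corrected onto the path. We prescribe no path: the curve is refitted to the iterates, so no corrector evaluations are needed. Approaching a zero inside a cone of good directions goes back to Griewank [6]. Our lower bound uses inverse interpolation [15] and the resisting oracle technique [9].

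Section 2 collects the tools. Section 3 presents the method and its convergence, Section 4 proves optimality, and Section 5 gives examples.

## 2. Preliminaries

The B-differential $\partial_BF(x)$ is the set of limits of Jacobians $JF(x_i)$ with $x_i\to x$. The map $F$ is *BD-regular* at $x$ if all these limits are nonsingular. Let $F(x^*)=0$. If $F$ is semismooth and BD-regular at $x^*$, then

$$\|x-x^*\|\le C_0\|F(x)\| \tag{3}$$

near $x^*$, and a step (2) taken close enough to $x^*$ at least halves $\|F\|$ [11].

**Assumption B.** *We say that $F$ satisfies B at $x^*$ with index $q$ in the direction $u\ne0$ if there is a $C^\infty$ map $\Phi$ on a neighborhood of $(0,u)\in R\times R^n$ such that $\partial_v\Phi(0,u)$ is nonsingular and*

$$F(x^*+s^qv)=s^q\Phi(s,v) \tag{4}$$

*at the points of this neighborhood with $s>0$.*

This does not require differentiability at $x^*$. Inside the open truncated cone covered by (4), $F$ is smooth and

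$$JF(x^*+s^qv)=\partial_v\Phi(s,v). \tag{5}$$

We use Puiseux's theorem with parameters in the following form.

**Lemma 2.1** ([10]; see also [16, Section 1.8]). *Let $A\subset R^n$ be a closed ball and let $g$ be a continuous subanalytic map on $A\times[0,t_0]$. There is an integer $q\ge1$ such that, for almost every $u\in A$, the map $(s,v)\mapsto g(v,s^q)$, $s\ge0$, extends analytically to a neighborhood of $(0,u)$.*

**Proposition 2.2.** *Let $F$ be locally Lipschitz, subanalytic and BD-regular at its zero $x^*$. Then (3) holds near $x^*$, and there is $q$ such that $F$ satisfies B with index $q$ for almost every unit vector $u$.*

*Proof.* By [1], $F$ is semismooth, which gives (3). Apply Lemma 2.1 to $g(v,t)=F(x^*+tv)$ on a ball centered at $0$. Since $F$ is Lipschitz, $g(v,s^q)=O(s^q)$, so its analytic extension is divisible by $s^q$. This gives (4). By (5), $\partial_v\Phi(0,u)\in\partial_BF(x^*)$, so this matrix is nonsingular. Finally, Assumption B is preserved when $u$ is multiplied by a positive number. □

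Notation: $S(x,r)$ is the open Euclidean ball with center $x$ and radius $r$. The norm of a polynomial is the sum of the norms of its coefficients. We write $a\asymp b$ if $a/b$ lies between two positive constants, and $a_+=\max\{a,0\}$. Throughout the paper

$$h(s)=s^{-q},$$

and square brackets denote divided differences, with repeated nodes allowed.

**Lemma 2.3.** *For $t_0,\dots,t_l\in(0,2]$,*

$$|h[t_0,\dots,t_l]|\asymp\frac{(\min_it_i)^{1-q}}{t_0\cdots t_l}. \tag{6}$$

*The polynomial interpolating $h$ at these nodes has norm at most $C|h[t_0,\dots,t_l]|$. The constants depend only on $q$ and $l$.*

*Proof.* The divided difference of $1/(s-a)$ is $(-1)^l/\prod_i(t_i-a)$. Comparing the coefficients of $a^{q-1}$ gives

$$h[t_0,\dots,t_l]=\frac{(-1)^l}{t_0\cdots t_l}\sum_{\alpha_0+\dots+\alpha_l=q-1}t_0^{-\alpha_0}\cdots t_l^{-\alpha_l},$$

which implies (6). By (6), each coefficient in Newton's interpolation formula is at most a constant times the last one in absolute value. □

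## 3. A quadrature-based generalized Newton method with memory

Fix $q$, a memory length $m\ge1$ and a number $\lambda>1$ such that

$$q(\lambda-1)^2<1-(2-\lambda)\lambda^{1-m}. \tag{7}$$

Every $\lambda\in(1,1+1/\sqrt q)$ satisfies (7) for large $m$. After division by $\lambda-1$, condition (7) becomes

$$\alpha:=\sum_{j=1}^{m-1}\lambda^{-j}+\lambda^{1-m}-q(\lambda-1)>0. \tag{8}$$

In particular, it forces $\lambda<2$.

Let $u$ be a unit vector and let $\tilde x$ be a starting point with $0<\|F(\tilde x)\|<1$. Define $s_k=s_0^{\lambda^k}$, where $s_0$ is determined by $s_{m-1}^{q+m}=\|F(\tilde x)\|$. The first iterates are

$$x^{(j)}=\tilde x+s_j^qu,\qquad j=0,\dots,m-1. \tag{9}$$

For $k\ge m-1$ put $W_k=\{k-m+1,\dots,k\}$. Given a trial zero $z$, let $P_k(s;z)$ be the vector polynomial of degree at most $m-1$ with $P_k(s_j;z)=(x^{(j)}-z)/s_j^q$ for $j\in W_k$. The curve

$$\gamma_k(s;z)=z+s^qP_k(s;z)$$

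starts at $z$ and passes through the last $m$ iterates.

Put $\omega(s)=\prod_{j\in W_k}(s-s_j)$ and

$$w_j=\frac1{s_j^q\,\omega'(s_j)^2},\qquad \beta_j=\frac q{s_j}+\frac{\omega''(s_j)}{\omega'(s_j)},\qquad Q[\varphi]=\sum_{j\in W_k}w_j\big(\varphi'(s_j)-\beta_j\varphi(s_j)\big).$$

Then $Q[\varphi]$ is the divided difference of $\varphi(s)/s^q$ at the nodes $s_j$, each taken twice. Consequently, the multistep quadrature rule

$$\int_0^{s_k}\varphi'(s)\,ds\approx\varphi(s_k)-\frac{Q[\varphi]}{Q[1]}$$

is exact for $\varphi=1,s^q,s^{q+1},\dots,s^{q+2m-2}$.

We apply this rule to $\varphi=F\circ\gamma_k$ and require it to predict $\varphi(0)=0$. That is, with $V^{(j)}\in\partial_BF(x^{(j)})$, we let $z^{(k)}$ solve

$$\sum_{j\in W_k}w_j\Big(V^{(j)}\gamma_k'(s_j;z)-\beta_jF(x^{(j)})\Big)=0, \tag{10}$$

and we set

$$x^{(k+1)}=\gamma_k(s_{k+1};z^{(k)}). \tag{11}$$

Equation (10) is an $n\times n$ linear system for $z$. Each step therefore needs one new evaluation and one linear solve, as (2) does. For $m=1$, $z^{(k)}$ is the Newton point.

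The new iterate deliberately stops short of the estimate $z^{(k)}$. This keeps the curve smooth in the parameter $s$, so that old evaluations remain useful.

Write $P_k=P_k(\cdot\,;x^*)$ and $\pi_k=\prod_{j\in W_k}s_j$. Under Assumption B, fix $r\in(0,1/2]$ such that $[0,r]\times\overline{S(u,r)}$ lies in the neighborhood in that assumption and $\partial_v\Phi$ is nonsingular on this set.

**Lemma 3.1.** *Let $F$ satisfy B with index $q$ in the direction $u$. If $s_0$ is small enough and $\|P_k-u\|\le r$, then (10) has a unique solution, and*

$$\|z^{(k)}-x^*\|\le Cs_k^{q-1}\pi_k^2,\qquad \|P_{k+1}-P_k\|\le Cs_k^\alpha. \tag{12}$$

*The constant $C$ is independent of $k$ and $s_0$, and the threshold for $s_0$ is independent of $k$.*

*Proof.* We may assume that $x^*=0$, $s_0\le r$ and $s_{j+1}\le s_j/2$ for all $j$. Let $I_k$ interpolate $h$ at the nodes $s_j$, $j\in W_k$. Write $h[W_k,s]$ for the divided difference at these nodes and $s$. Since $P_k(\cdot\,;z)=P_k-I_kz$, we have

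$$\gamma_k(s;z)=s^qP_k(s)+\chi(s)z,\qquad \chi(s)=1-s^qI_k(s)=s^q\omega(s)h[W_k,s]. \tag{13}$$

For $0\le s\le s_0$ we have $\|P_k(s)-u\|\le r$. By (4) and (5), the left side of (10) at $z=0$ is a divided difference of order $2m-1$ of $\Phi(s,P_k(s))$. The coefficients of $P_k$ are bounded, so this divided difference is bounded by a constant.

By (13), the matrix of the system (10) is

$$M=\sum_{j\in W_k}c_jV^{(j)},\qquad c_j=w_j\chi'(s_j)=\frac{h[W_k,s_j]}{\omega'(s_j)}.$$

We have $s_j|\omega'(s_j)|\asymp\prod_{i\in W_k}\max\{s_i,s_j\}$. Together with (6), this gives

$$|c_k|\asymp s_k^{1-q}\pi_k^{-2},\qquad |c_j/c_k|\le Cs_k/s_j\le Cs_0^{\lambda-1}\quad(j<k).$$

The matrices $V^{(j)}$ and their inverses are bounded by (5). Hence, for small $s_0$, the Banach perturbation lemma shows that $M$ is nonsingular and $\|M^{-1}\|\le Cs_k^{q-1}\pi_k^2$. This proves the first estimate.

The polynomial $P_{k+1}-P_k$ has degree at most $m-1$ and vanishes at the $m-1$ nodes common to the two steps. By (11) and (13), its value at $s_{k+1}$ is $\chi(s_{k+1})z^{(k)}/s_{k+1}^q$. By (6), $|\chi(s_{k+1})|\le C$. The Lagrange basis polynomial belonging to $s_{k+1}$ has norm at most $Cs_{k-m+1}/\pi_k$. Therefore

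$$\|P_{k+1}-P_k\|\le C\,s_k^{q-1}\,\pi_k\,s_{k-m+1}\,s_{k+1}^{-q}=Cs_k^\alpha.\qquad\square$$

**Theorem 3.2.** *Suppose that (3) holds near $x^*$ and that $F$ satisfies B with index $q$ in the unit direction $u$. Let $m,\lambda$ satisfy (7). Then, for every $\tilde x\ne x^*$ close enough to $x^*$, the method (9)–(11) is well-defined and*

$$\tfrac12s_k^q\le\|x^{(k)}-x^*\|\le\tfrac32s_k^q,\qquad k=0,1,\dots \tag{14}$$

*Hence it converges with Q-order $\lambda$. In particular, this holds at every BD-regular zero of a locally Lipschitz subanalytic map, with $q$ as in Proposition 2.2 and for almost every $u$.*

*Proof.* By (9), $P_{m-1}=u+(\tilde x-x^*)I_{m-1}$. Lemma 2.3 gives $\|I_{m-1}\|\le Cs_{m-1}^{1-q-m}$, and (3) gives $\|\tilde x-x^*\|\le C_0s_{m-1}^{q+m}$. Thus $\|P_{m-1}-u\|\le Cs_0$.

As $\tilde x\to x^*$ we have $s_0\to0$. Since $\alpha>0$, we may assume that

$$Cs_0+C\sum_{k\ge0}s_0^{\alpha\lambda^k}\le r.$$

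Lemma 3.1 and induction now give $\|P_k-u\|\le r\le1/2$ for all $k\ge m-1$. Since $x^{(j)}-x^*=s_j^qP_k(s_j)$ for $j\in W_k$, we obtain (14). The assertion about the order follows from $s_{k+1}=s_k^\lambda$. □

We now remove the need to know $q$. Enumerate all triples $(q_i,m_i,\lambda_i)$ satisfying (7) with rational $\lambda_i>1$. Put

$$b_i=(m_i+1)\log\lambda_i+\log(2q_i+2m_i),\qquad B_j=1+\sum_{i\le j}b_i,\qquad T_j=\Big\lceil j\sum_{i\le j+1}B_i\Big\rceil.$$

The *best point* is the evaluated point with the smallest residual $\|F\|$ so far. A *run* of a triple is the method (9)–(11) started from the best point. It is aborted as soon as (10) is singular, an iterate leaves $D$, or $\|F(x^{(k)})\|>s_k^{1/2}$.

Stage $j=1,2,\dots$ of the *restarted method* begins with one step (2) from the best point. It then runs the first $j$ triples in order of decreasing $\lambda_i$, starting each run when the preceding one is aborted. The stage ends when the list is exhausted or the runs have used $T_j$ evaluations. The method stops if it finds a zero.

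**Theorem 3.3.** *Let $F$ be semismooth and BD-regular at $x^*$ and satisfy B with index $q$ in the unit direction $u$. Suppose that (3) holds on all of $D$, as it does for a strongly convex problem (1). If the restarted method starts close enough to $x^*$ and does not terminate, then its best point $\hat x_N$ after $N$ evaluations converges to $x^*$, and*

$$\liminf_{N\to\infty}\big|\log\|\hat x_N-x^*\|\big|^{1/N}\ge1+1/\sqrt q.$$

*Proof.* Let $\rho_N=\|F(\hat x_N)\|$ and $\ell_N=\log|\log\rho_N|$. By (3), the best points stay near $x^*$. Each stage at least halves the residual through its Newton step, so $\rho_N\to0$.

If a run of triple $i$ has made $t\ge2$ evaluations, then its iterate $x^{(t-2)}$ has passed the residual test. By the definition of $s_k$, the run has increased $\ell$ by at least $t\log\lambda_i-b_i$. This also holds for $t\le1$, because $\ell$ is nondecreasing.

Fix a listed triple $(q,m,\lambda)$ with the correct $q$. For all large $j$ it belongs to the list of stage $j$. By Theorem 3.2 it is then never aborted, since its residuals are at most $Cs_k^q\le s_k^{1/2}$. Such a stage therefore uses all $T_j$ evaluations and runs only triples with $\lambda_i\ge\lambda$. Its first $t$ evaluations increase $\ell$ by at least $t\log\lambda-B_j$.

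If evaluation $N$ belongs to stage $j+1$ and $j$ is large, then $N\ge T_j$, and so

$$\ell_N\ge N\log\lambda-\sum_{i\le j+1}B_i-C\ge N\log\lambda-N/j-C.$$

Thus $\liminf\ell_N/N\ge\log\lambda$. Let $\lambda\uparrow1+1/\sqrt q$ and use (3). □

## 4. Optimality of the order

For integers $q,L\ge1$, let $\mathcal F_n(q,L)$ be the class of $\mathrm{LC}^1$ functions $f$ on $D=S(0,1)\subset R^n$ that have a semialgebraic gradient $F$, a minimizer $x^*$, and the following two properties.

- Away from $x^*$, $f$ is smooth and $\|\nabla^2f-I\|\le1/2$. In particular, $f$ is strongly convex.
- There is a smooth $\Phi$ on $\{|s|<1,\ 1/2<\|v\|<2\}$ such that (4) holds whenever $s>0$ and $x^*+s^qv\in D$. All derivatives of $\Phi(s,v)-v$ of order at most $L$ have operator norm at most $1/2$.

These functions satisfy B with index $q$ in every direction.

We need perturbations that move the minimizer without changing the data already seen. They are supplied by the next lemma, in which $\theta$ is a vector of additional variables.

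**Lemma 4.1.** *Let $(s_j,\theta^{(j)})$, $j=1,\dots,k$, be points with $0<s_j\le2$, and put $\pi=s_1\cdots s_{k-1}$. Suppose that $\delta>0$ and that a polynomial $Y(s,\theta)$ with $\|Y\|\le2$ equals $-\delta h(s)$ at all these points. If $k\ge2$, suppose also that*

$$\delta\,|h[s_1,\dots,s_{k-1}]|\le C_1. \tag{15}$$

*Then there is a polynomial $H(s,\theta)$ of degree at most $2\max\{\deg Y,k\}+1$ that has the same value and gradient as $h(s)$ at all the points and satisfies*

$$\|H\|\le\frac C{\delta\pi}\Big(1+\min\Big\{\frac1{s_k},\frac{\pi s_k^{q-1}}\delta\Big\}\Big). \tag{16}$$

*Here $C$ depends only on $q,k,C_1$.*

*Proof.* Let $I_0$ interpolate $h$ at $s_1,\dots,s_{k-1}$, and let $H_0$ interpolate $h$ at the same nodes, each taken twice. Both are zero if $k=1$. Put

$$\omega(s)=\prod_{j<k}(s-s_j),\qquad K=\delta\,h[s_1,\dots,s_k].$$

The interpolant of $h$ at all $k$ doubled nodes has the Newton form

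$$H_1=H_0+a\,\omega^2+b\,\omega^2(s-s_k).$$

Lemma 2.3 and (15) give

$$\delta\|I_0\|\le C,\quad \|H_0\|\le\frac C{\delta\pi},\quad |a|\le\frac{C|K|}{\delta\pi},\quad |b|\le\frac{C|K|}{\delta\pi s_k},\quad |K|\ge\frac{c\,\delta}{\pi s_k^q}. \tag{17}$$

If $|K|\le1$, take $H=H_1$.

If $|K|>1$, put $Z=Y+\delta I_0$, so that $\|Z\|\le C$. This polynomial vanishes at the first $k-1$ points and equals $-K\omega(s_k)$ at the last one. Hence $K\omega+Z$ and $(K\omega-Z)(s-s_k)$ vanish at all the points. It follows that the products

$$K^2\omega^2+2KZ\omega+Z^2\qquad\text{and}\qquad(K^2\omega^2-Z^2)(s-s_k)$$

vanish there together with their gradients. We may therefore take

$$H=H_0-a\Big(\frac{2Z\omega}K+\frac{Z^2}{K^2}\Big)+b\,\frac{Z^2(s-s_k)}{K^2}.$$

In both cases (17) yields

$$\|H\|\le\frac C{\delta\pi}\Big(1+\frac1{s_k\max\{1,|K|\}}\Big).$$

The last inequality in (17) now gives (16). □

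**Theorem 4.2.** *For all $q,L,N\ge1$ there is $c>0$ with the following property. Let $n\ge2N+2$ and $0<\varepsilon\le1/2$. Consider any deterministic method that obtains $f$, $F$ and an element of $\partial_BF$ at $N$ adaptively chosen points of $D$ and then returns a point $\hat x$. There is $f\in\mathcal F_n(q,L)$ with $\|x^*\|\le\varepsilon$ for which*

$$\|\hat x-x^*\|\ge c\,\varepsilon^{(1+1/\sqrt q)^N}.$$

*Proof.* *Step 1: a family of functions.* Let $u_1,\dots,u_{N+1}$ be orthonormal vectors, to be chosen later. For $y\ne0$ write $s=\|y\|^{1/q}$ and $\theta_i=\langle u_i,y\rangle/\|y\|$. On the ball $\|y\|\le4$ consider

$$G_i(y)=\delta_i+s^qR_i(s,\theta_1,\dots,\theta_{i-1}),\qquad X_k(y)=y+\sum_{i\le k}G_i(y)u_i, \tag{18}$$

with $G_i(0)=\delta_i$. Here $0<\delta_i\le2^{-i}\varepsilon$, and $R_i$ is a polynomial of degree at most $3^i$ with $\|R_i\|\le\eta$. The constant $\eta\le1$ will be small, depending only on $q,L,N$.

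Each nonconstant term of $G_i$ is positively homogeneous in $y$ of degree at least one. Its derivatives on the unit sphere are bounded independently of $n$. Thus

$$\|X_k'(y)-I\|\le C\eta,\qquad \|X_k''(y)\|\le C\eta/\|y\|\qquad(y\ne0).$$

For small $\eta$, the contraction principle gives an inverse $\Psi_k=X_k^{-1}$ on $D$ with $\|\Psi_k\|\le2$. Define

$$f_k(x)=\tfrac12\|\Psi_k(x)\|^2.$$

This function is semialgebraic. Its minimizer is $X_k(0)=\sum_{i\le k}\delta_iu_i$, which has norm at most $\varepsilon$. Its gradient tends to zero at the minimizer. Elsewhere,

$$\nabla^2f_k=(\Psi_k')^T\Psi_k'+\langle\Psi_k,\Psi_k''\rangle=I+O(\eta).$$

Hence $f_k$ is $\mathrm{LC}^1$ and has the first property of the class.

Next, $X_k(t^qw)=X_k(0)+t^q\Xi(t,w)$ for $t>0$, where $\Xi$ is smooth on $\{|t|\le1,\ 1/4\le\|w\|\le4\}$. The derivatives of $\Xi(t,w)-w$ up to order $L+1$ are $O(\eta)$. By the inverse function theorem, for $1/2<\|v\|<2$ the equation $\Xi(t,w)=v$ has a smooth solution $w(t,v)$, and $w(t,v)-v$ obeys the same bounds. Since

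$$f_k(X_k(0)+t^qv)=\tfrac12t^{2q}\|w(t,v)\|^2,$$

identity (4) holds with $\Phi=\nabla_v\frac12\|w\|^2$. We fix $\eta$ so small that every such $f_k$ belongs to $\mathcal F_n(q,L)$ and $|R_i|\le1$ for $0<\|y\|\le2$.

*Step 2: the answers.* Denote the queries by $x^{(1)},\dots,x^{(N)}$ and put $x^{(N+1)}=\hat x$. We construct $\delta_k=c_k\varepsilon^{p_k}$, where $c_k\in(0,2^{-k}]$ depends only on $q,L,N$. Start with $p_1=1$, $c_1=1/2$ and $R_1=0$.

Suppose that $G_k$ has been constructed and the method produces $x^{(k)}$. Choose $u_k$ orthogonal to $u_1,\dots,u_{k-1}$ and to $x^{(1)},\dots,x^{(k)}$. This is possible because $n\ge2N+2$. If $k\le N$, answer with the data of $f_k$, and put $y^{(k)}=\Psi_k(x^{(k)})$ and $s_k=\|y^{(k)}\|^{1/q}$.

We maintain two properties for each $k$:

- (i) $G_k$ and its gradient vanish at $y^{(1)},\dots,y^{(k-1)}$;
- (ii) if $k\ge2$, then (15) holds for $\delta=\delta_k$, with $C_1$ depending only on $q,L,N$.

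By (i), $X_k(y^{(j)})=x^{(j)}$ for all $j\le k$. Taking the inner product with $u_k$, we see that $y^{(j)}\ne0$ and

$$\delta_k+s^qY=0\quad\text{at }y^{(1)},\dots,y^{(k)},\qquad Y:=\theta_k+R_k. \tag{19}$$

In particular, $\delta_k/2\le s_k^q\le2$. Hence there is $d_k\in[0,p_k]$ with $s_k^q\asymp\varepsilon^{d_k}$. Define

$$\tau_k=\frac1q\sum_{j<k}d_j,\qquad t_k=(d_k-p_k+\tau_k)_+,\qquad p_{k+1}=p_k+\tau_k+\Big(\frac{d_k}q-t_k\Big)_+. \tag{20}$$

By (19) and (ii), Lemma 4.1 applies. Since $\pi\asymp\varepsilon^{\tau_k}$, its conclusion reads $\|H\|\le C\varepsilon^{-p_{k+1}}$. Choose $c_{k+1}$ so small that $R_{k+1}=-\delta_{k+1}H$ has norm at most $\eta$. Its degree is at most $3^{k+1}$, and

$$G_{k+1}=\delta_{k+1}(1-s^qH)$$

satisfies (i). Since $d_j\le p_j\le p_k$ for $j\le k$, estimate (6) gives

$$|h[s_1,\dots,s_k]|\le C(\min_js_j)^{-q}\pi^{-1}\le C\varepsilon^{-p_k-\tau_k}\le C\varepsilon^{-p_{k+1}}.$$

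So (ii) is preserved as well.

*Step 3: consistency.* We show that all answers are correct for $f=f_{N+1}$. Fix $k\le N$. For $i>k$, the reflection in the hyperplane $u_i^\perp$ preserves $f_k$ and fixes $x^{(k)}$. Therefore $\langle\nabla f_k(x^{(k)}),u_i\rangle=0$. By (i), also $G_i(y)=O(\|y-y^{(k)}\|^2)$. Taylor's formula gives

$$f_k(X_{N+1}(y))=f_k(X_k(y))+O(\|y-y^{(k)}\|^3)=f(X_{N+1}(y))+O(\|y-y^{(k)}\|^3).$$

The map $X_{N+1}$ is a smooth diffeomorphism near $y^{(k)}\ne0$ and sends this point to $x^{(k)}$. Hence $f$ and $f_k$ have the same value, gradient and Hessian at $x^{(k)}$.

The method thus returns $\hat x$ when applied to $f$. Since $\langle u_{N+1},\hat x\rangle=0$,

$$\|\hat x-x^*\|\ge\delta_{N+1}=c_{N+1}\varepsilon^{p_{N+1}}. \tag{21}$$

*Step 4: growth of the exponents.* Put $\kappa=\sqrt q$. From (20) and $d_k\le p_k$,

$$p_{k+1}-\kappa\tau_{k+1}\ge(1-1/\kappa)(p_k-\kappa\tau_k).$$

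As $\tau_1=0$, it follows that $\tau_k\le p_k/\kappa$ for all $k$.

Let $E_k=p_k+(\kappa-1)\tau_k$. Direct substitution gives

$$E_{k+1}-\Big(1+\frac1\kappa\Big)E_k=\Big(\frac{d_k}q-t_k\Big)_++\frac{(\kappa-1)d_k}q-\frac{p_k-\tau_k}\kappa. \tag{22}$$

If $t_k\le d_k/q$, the first two terms on the right add up to

$$d_k/\kappa-t_k\le(d_k-t_k)/\kappa\le(p_k-\tau_k)/\kappa.$$

Otherwise they add up to

$$(\kappa-1)d_k/q\le(1-1/\kappa)p_k/\kappa\le(p_k-\tau_k)/\kappa.$$

So (22) is never positive. Since $E_1=1$, we get $p_{N+1}\le E_{N+1}\le(1+1/\kappa)^N$. Together with (21), this proves the theorem. □

**Remark 4.3.** *Theorems 3.2 and 4.2 match on the same class. The constants in Theorem 3.2 depend only on $q,m,\lambda,r,C_0$ and on bounds for $(\partial_v\Phi)^{-1}$ and the derivatives of $\Phi$ up to order $2m-1$. So, for $L\ge2m-1$ and small $\varepsilon$, the method started at $\tilde x=0$ satisfies $\|x^{(k)}-x^*\|\le C\varepsilon^{c\lambda^k}$ for all $f\in\mathcal F_n(q,L)$ with $0<\|x^*\|\le\varepsilon$. The constants $C,c>0$ do not depend on $n$ or $k$.*

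Even for scalar equations, the order cannot exceed $1+O(1/\sqrt q)$.

**Proposition 4.4.** *For $n=1$ and deterministic methods that use only $F$ and $\partial_BF$, the conclusion of Theorem 4.2 holds with $\mu=1+2/\sqrt q$ in place of $1+1/\sqrt q$.*

*Proof.* Use (18) with signs $u_k=\pm1$ and with $R_k$ depending only on $s$. Answer the $k$-th query with $F_k=X_k^{-1}$. By the estimates of Step 1, a primitive of $F_k$ belongs to $\mathcal F_1(q,L)$. Choose the sign so that $|x^{(k)}-X_k(0)|\ge\delta_k$. Then $s_k^q\ge\delta_k/2$.

Let $H$ interpolate $h$ at $s_1,\dots,s_k$, each taken twice. Lemma 2.3 gives $\|H\|\le C\varepsilon^{-p_{k+1}}$, where

$$p_{k+1}=\Big(1-\frac1q\Big)p_k+\frac2q\sum_{j\le k}p_j,\qquad p_1=1.$$

Take $\delta_{k+1}=c_{k+1}\varepsilon^{p_{k+1}}$ and $R_{k+1}=-\delta_{k+1}H$ as before. Property (i) holds, so all answers are correct for $F_{N+1}$, and the final error is at least $\delta_{N+1}$. Since $q(\mu-1)^2=4\ge\mu+1$, we have $1-1/q+2\mu/(q(\mu-1))\le\mu$. Induction gives $p_k\le\mu^{k-1}$. □

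## 5. Examples and conclusions

**Example 1.** Let $n=1$, $a=1/q$ and $F(x)=x+x|x|^a$. This is the derivative of a strongly convex $\mathrm{LC}^1$ function, and it has index $q$. A step $x^+=x-F(x)/V$ with $V=1+(b+o(1))|x|^a$ gives

$$x^+=(b-1+o(1))\,x|x|^a.$$

Method (2) has $b=1+a$. The midpoint and trapezoidal methods of [14] have $b=(1+a)2^{-a}$ and $b=(1+a)/2$, respectively. For $q\ge2$ none of these numbers equals 1, so all three methods have order exactly $1+1/q$.

**Example 2.** Consider a penalty function

$$f(x)=f_0(x)+\sum_i\max\{0,g_i(x)\}^{a_i},$$

where $f_0,g_i$ are $C^\infty$, $a_i\ge2$, and the numbers $qa_i$ are integers. Let $x^*$ be a BD-regular zero of $\nabla f$. If $g_i(x^*)=0$, then $g_i(x^*+s^qv)/s^q$ is smooth and equals $\langle\nabla g_i(x^*),v\rangle$ at $s=0$. Hence Assumption B holds with index $q$ for every $u$ that is orthogonal to none of these gradients. The exponent $a_i=5/2$, which occurs in Hertzian contact, gives $q=2$.

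Table 1 lists the supremum of the orders $\lambda$ allowed by (7). The column $m=1$ equals the order $1+1/q$ of Example 1.

Table 1. Orders with one evaluation per step, rounded to two decimals

| $q$ | $m=1$ | $m=2$ | $m=3$ | $m\to\infty$ |
|---|---|---|---|---|
| 2 | 1.50 | 1.62 | 1.66 | 1.71 |
| 4 | 1.25 | 1.37 | 1.42 | 1.50 |
| 10 | 1.10 | 1.17 | 1.22 | 1.32 |
| 100 | 1.01 | 1.02 | 1.03 | 1.10 |

For problems of index $q\ge2$, quadrature raises the worst-case order of the generalized Newton method without additional evaluations per step, provided that its nodes are the earlier iterates and these are kept on a smooth curve. The limiting order $1+1/\sqrt q$ is the best that a deterministic method can guarantee in all dimensions.

The results are local and assume exact arithmetic. The constants depend on $q$ and $m$, and we make no claim about performance in double precision. Optimality is meant in the worst case: method (2) can be faster on an individual problem whose lowest fractional terms vanish. We have not determined the exact optimal order in a fixed dimension or for randomized methods.
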